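# Estimating the Condition Number of a Preconditioned Matrix from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the condition number $\kappa$ of $BA$, and of its largest eigenvalue, when the $n\times n$ symmetric positive definite matrices $A$ and $B$ are available only through matrix-vector products. We give probabilistic bounds for the Lanczos algorithm started from a balanced combination of a random right-hand side and a random initial guess. Let the accuracy and a bound on $\kappa$ be fixed, and let $\operatorname{cond}A\le K$, where $K\to\infty$ and $\ln^3K\ll n\le K^{o(1)}$. Then this algorithm is optimal among all randomized algorithms, including the leading constant, while each of the two starts alone needs twice as many steps. If $\operatorname{cond}A$ is unrestricted, then $n/3$ products are needed even to distinguish a nearly perfect preconditioner from an arbitrarily bad one.

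## 1 Introduction

Kuczyński and Woźniakowski [10, 11] showed that the Lanczos algorithm with a uniformly distributed starting vector estimates the extremal eigenvalues and the condition number of a positive definite matrix with high probability. For a fixed accuracy and a bounded condition number, $O(\ln n)$ steps suffice. Their bounds were developed further in [6] and [14]. Lower bounds for general randomized algorithms may be found in [1] and [13].

The condition number of interest is often that of a preconditioned matrix $BA$, where $B\approx A^{-1}$ is a subroutine such as a multigrid cycle. If a factorization $B=LL^T$ is known, then [11] applies to $L^TAL$. Otherwise the Lanczos algorithm can still be run, since it is contained in the preconditioned conjugate gradient method. However, its starting vector should now be uniform in the inner product defined by $B$, and there is no evident way to draw such a vector.

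One can use a Euclidean random vector instead. Ge, Jin, Kakade, Netrapalli and Sidford [8] analyze this choice for the generalized eigenproblem. In effect it multiplies $n$ by the condition number of the matrix defining the inner product. For a good preconditioner this is about $\operatorname{cond}A$, the quantity that preconditioning was meant to remove.

We ask whether this loss is necessary. *Can the condition number of $BA$ be estimated at a cost independent of $\operatorname{cond}A$, and if not, what is the exact dependence?* We know of no earlier treatment of this question. The closest work, besides [8], is that of DiPaolo and Gu [4]. They show that estimating $\|I-BA\|_F$ takes $n$ products for a deterministic algorithm and few products for a randomized one. That norm does not determine $\kappa$, and for $\kappa$ the answer turns out to be different.

In Section 2 we introduce a start for which the factor $\operatorname{cond}A$ is replaced by its square root. In Section 3 we prove a lower bound for every randomized algorithm, valid when $n$ is at least a constant times the cube of the number of products. It persists if systems with $A$ can be solved exactly. In Section 4 we combine the two bounds and obtain the asymptotically exact cost, in the range stated in the abstract.

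In Section 5 we drop the bound on $\operatorname{cond}A$ and show that $n/3$ products are then needed. The linear lower bound of [1] concerns an ill-conditioned matrix, and that of [3] concerns algorithms with no access to the transpose. Here $\kappa$ is bounded, and both $BA$ and its transpose can be applied.

## 2 Lanczos algorithm for a preconditioned matrix

Let $A$ and $B$ be $n\times n$ symmetric positive definite matrices. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $BA$, and let $\kappa=\lambda_1/\lambda_n$. Arithmetic is exact. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and we put $\langle y,z\rangle=(By,z)$ and $\|y\|^2=\langle y,y\rangle$.

The matrix $AB$ is self-adjoint with respect to $\langle\cdot,\cdot\rangle$. Given $r\ne0$, let $\hat\xi_k$ and $\xi_k$ be the maximum and minimum of $\langle ABy,y\rangle/\langle y,y\rangle$ over nonzero $y$ in
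$$\mathcal K_k=\operatorname{span}\big(r,ABr,\dots,(AB)^{k-1}r\big).$$
Computing them takes $k$ products with each matrix. The estimate of $\kappa$ is $\kappa_k=\hat\xi_k/\xi_k\le\kappa$.

Let $g_1,\dots,g_4$ be independent standard Gaussian vectors. By the *balanced start* we mean
$$r=g_1+\tau Ag_2,\qquad \tau=\|g_3\|/\|Ag_4\|.$$
This is the residual of the system $Ax=g_1$ at the initial guess $-\tau g_2$. It costs two more products with each matrix.

Let $y_1,\dots,y_n$ be eigenvectors of $AB$, orthonormal for $\langle\cdot,\cdot\rangle$. Define
$$w_i=\frac{\langle r,y_i\rangle^2}{\langle r,r\rangle},\qquad \nu=\sqrt{\operatorname{tr}A\;\operatorname{tr}A^{-1}}\le n\sqrt{\operatorname{cond}A}.$$

**Lemma 1** *For the balanced start and any $t>0$,*
$$\Pr(w_i\le t^2)\le5t\sqrt{\nu\lambda_1/\lambda_i}.$$

**Proof:** First let $r$ be any centered Gaussian vector, with $S^2=E\|r\|^2$ and $s^2=E\langle r,y_i\rangle^2>0$. We claim that
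$$\Pr(w_i\le t^2)\le 2tS/s. \tag{1}$$
We may assume that $tS\le s/2$. Write $r=\gamma a+r'$, where $\gamma=\langle r,y_i\rangle/s$ is standard normal and independent of $r'$. Then $\|a\|^2+E\|r'\|^2=S^2$. If $w_i\le t^2$, then $s|\gamma|\le t(S|\gamma|+\|r'\|)$, so $|\gamma|\le2t\|r'\|/s$. The density of $|\gamma|$ is less than 1, and (1) follows.

Now take the balanced start and condition on $\tau$. We have $\langle r,y_i\rangle=(g_1,By_i)+\tau\lambda_i(g_2,y_i)$ and $|By_i|\,|y_i|\ge1$. Hence
$$s^2=|By_i|^2+\tau^2\lambda_i^2|y_i|^2\ge2\tau\lambda_i,\qquad S^2=\operatorname{tr}B+\tau^2\operatorname{tr}(ABA).$$
Since $B\preceq\lambda_1A^{-1}$, we have $\operatorname{tr}B\,\operatorname{tr}(ABA)\le\lambda_1^2\nu^2$. With $\rho^2=\tau^2\operatorname{tr}(ABA)/\operatorname{tr}B$, this gives
$$\frac Ss\le\sqrt{\frac{\nu\lambda_1}{\lambda_i}}\;\frac{\rho^{1/2}+\rho^{-1/2}}{\sqrt2}.$$
The variable $\rho^2$ is a quotient of two independent variables, each a convex combination $Q$ of $\chi_1^2$ variables. Jensen's inequality gives $EQ^{1/4}\le1$ and
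$$EQ^{-1/4}\le E|\gamma|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<1.73.$$
Thus $E\rho^{\pm1/2}<1.73$, and averaging (1) over $\tau$ proves the lemma. $\square$

Let $T_k$ be the Chebyshev polynomial of the first kind. For an interval $J$, let $x_J$ be the increasing affine map of $J$ onto $[-1,1]$. For $1<\alpha<M$ put
$$\sigma(t)=\frac{t-1}{t+1},\qquad x_*=\frac{\sigma(M)}{\sigma(M/\alpha)}=1+\frac{2M(\alpha-1)}{(M+1)(M-\alpha)}.$$

**Theorem 1** *Consider the Lanczos algorithm with the balanced start, and let $k\ge1$.*

*(a) If $\kappa\le M$ and $1<\alpha<M$, then*
$$\Pr(\kappa_k\le\kappa\le\alpha\kappa_k)\ge1-\frac{10\sqrt{M\nu}}{T_{k-1}(x_*)}.$$

*(b) For any $\theta>1$,*
$$\Pr(\hat\xi_k\le\lambda_1\le\theta\hat\xi_k)\ge1-\frac{5\sqrt\nu}{T_{k-1}(2\theta-1)}.$$

**Proof:** Let $H$ be the compression of $AB$ to $\mathcal K_k$. Then $p(AB)r=p(H)r$ for every polynomial $p$ of degree less than $k$. So for any interval $J\supset[\xi_k,\hat\xi_k]$ of positive length,
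$$\sum_i w_i\,T_{k-1}(x_J(\lambda_i))^2\le1. \tag{2}$$
If $\lambda_1>\theta\hat\xi_k$, we may take $J=[0,\lambda_1/\theta]$. Then $w_1\le T_{k-1}(2\theta-1)^{-2}$, and Lemma 1 gives (b).

If $\kappa>\alpha\kappa_k$, take $J=[\xi_k,\kappa\xi_k/\alpha]$. It has the form $[c(1-s),c(1+s)]$ with $s=\sigma(\kappa/\alpha)$. Let $x=\max\{x_J(\lambda_1),-x_J(\lambda_n)\}$. The spectrum lies in $[c(1-xs),c(1+xs)]$, so $xs\ge\sigma(\kappa)$.

The function $\sigma(e^u)=\tanh(u/2)$ is log-concave for $u>0$. Hence $\sigma(\kappa)/\sigma(\kappa/\alpha)$ decreases in $\kappa$, and $x\ge x_*$. By (2), one of $w_1,w_n$ is at most $T_{k-1}(x_*)^{-2}$, and Lemma 1 gives (a). $\square$

Part (b) has the form of the bounds of [10, 11], with $\nu$ in place of $n$, and it does not depend on the preconditioner. For the five-point Laplacian on a square grid, which is tested in [11], we have $\nu=O(n\sqrt{\ln n})$, whereas $n\operatorname{cond}A$ is of order $n^2$.

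## 3 Lower bounds dependent on cond $A$

From now on an *algorithm* chooses each vector, and the matrix to be applied to it, as a Borel function of the earlier answers and a random seed. All other computation is free. We use the total variation distance between distributions.

We need two lemmas. The first is classical.

**Lemma 2** *Let $t_0,\dots,t_D$, $D\ge1$, be the points of a closed interval $J$ at which $|T_D(x_J(\cdot))|=1$. Let $c$ lie outside the interior of $J$, and let $c'$ be the nearer endpoint. There are numbers $\psi_b$ such that*
$$f(c)-f(c')=\sum_b\psi_bf(t_b)\quad\text{whenever }\deg f\le D,\qquad \sum_b|\psi_b|=T_D(|x_J(c)|)-1.$$

**Proof:** The values at $c$ of the Lagrange basis polynomials alternate in sign, so their absolute values sum to $T_D(|x_J(c)|)$. The value belonging to the node $c'$ is at least 1. Subtract 1 from it. $\square$

The second lemma is a two-matrix form of the block Krylov simulation of Chewi et al. [2]. Our use of it, by matching moments, follows [2] and [3]. A *word* is a product of the letters $A$, $A^{-1}$ and $B$.

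**Lemma 3** *Let an algorithm make at most $q\le n/2$ products with $A$, $A^{-1}$ and $B$, at most $k$ of them with $B$. Run it on $(U\bar AU^T,U\bar BU^T)$, where $U$ is a Haar orthogonal matrix. Its output can be simulated, without other knowledge of $\bar A$ and $\bar B$, from the matrices*
$$G^TW(\bar A,\bar B)\,G. \tag{3}$$
*Here $G$ is an $n\times q$ standard Gaussian matrix, and $W$ runs over the words of length at most $2q$ with at most $2k$ letters $B$.*

**Proof:** We expose $U$ gradually. We keep orthonormal systems $\bar z_i$ and $z_i=U\bar z_i$ such that, given the past, $U$ is uniform subject to these equations.

Suppose that a query $v$ has a nonzero component orthogonal to the $z_i$. Append this component, normalized. Its preimage under $U$ is a uniform unit vector orthogonal to the $\bar z_i$, and we generate it by projecting and normalizing an unused column of $G$. Now $U^Tv$ is a known combination of the $\bar z_i$, and we apply $\bar A$, $\bar A^{-1}$ or $\bar B$ to it. If the result has a nonzero component orthogonal to the $\bar z_i$, append that component, normalized, and draw its image uniformly among the unit vectors orthogonal to the $z_i$. The answer is then a known combination of the $z_i$.

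Each $\bar z_i$ is a combination of words applied to columns of $G$. These words have length at most $q$ and at most $k$ letters $B$. We store only the coefficients. Updating them requires only inner products, and these are entries of (3). $\square$

**Theorem 2** *Let $1\le k\le q$, $n\ge74q^3$ and $K\ge324q^4$. Let $0<c_2\le\ell<\ell'\le c_1$, $J=[\ell,\ell']$ and $x=\max_i|x_J(c_i)|$. There are two distributions of positive definite pairs $(A,B)$, with $\operatorname{cond}A\le K$, such that:*

*(a) $(\lambda_1,\lambda_n)=(\ell',\ell)$ under the first, and $(\lambda_1,\lambda_n)=(c_1,c_2)$ under the second;*

*(b) if an algorithm makes at most $q$ products with $A$, $A^{-1}$ and $B$, at most $k$ of them with $B$, then its two output distributions are at distance at most*
$$\frac{432\,q^4\,T_{2k}(x)}{\sqrt{nK}}.$$

**Proof:** Consider the $2\times2$ matrices
$$A(h)=\begin{pmatrix}h&0\\0&1/h\end{pmatrix},\qquad B(h,t)=\frac12\begin{pmatrix}(t+\ell)/h&t-\ell\\ t-\ell&(t+\ell)h\end{pmatrix}.$$
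For $h,t>0$ they are positive definite, and their product has the eigenvalues $t$ and $\ell$.

Let $e=(1,1)^T$, and let $W$ be a word of length at most $2q$ with $j\le2k$ letters $B$. Exchanging the two coordinates fixes $e$ and replaces $h$ by $1/h$. Therefore
$$e^TW(A(h),B(h,t))\,e=P_W(h+1/h,\,t),$$
where $P_W$ is a polynomial of degree at most $2q$ in its first variable.

At $h=1$ the vector $e$ is an eigenvector of both matrices, with eigenvalues $1$ and $t$. At $h=-1$ it is again a common eigenvector, with eigenvalues $-1$ and $-\ell$. So
$$P_W(2,t)=2t^j,\qquad P_W(-2,t)\ \text{does not depend on }t. \tag{4}$$
The idea is that $2$ and $-2$ are very close on the scale of the interval $[2,\sqrt K]$.

Apply Lemma 2 to this interval, with $D=2q$ and $c=-2$. We get nodes $h_a+1/h_a$, with $1\le h_a\le\sqrt K$, and weights $\phi_a$ such that
$$\tfrac12\big(P(2)-P(-2)\big)=\sum_a\phi_aP(h_a+1/h_a)\qquad\text{for }\deg P\le2q.$$
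Since $\sqrt K\ge18q^2$, we have $8/(\sqrt K-2)\le9/\sqrt K$. Using $T_D(1+y)\le\cosh(D\sqrt{2y})$, and $\cosh z-1\le z^2$ for $0\le z\le2$, we obtain
$$\sum_a|\phi_a|=\tfrac12\Big(T_{2q}\Big(1+\frac8{\sqrt K-2}\Big)-1\Big)\le\frac{36q^2}{\sqrt K}.$$

Next apply Lemma 2 to $J$, with $D=2k$ and $c\in\{c_1,c_2\}$. We get nodes $t_b$, which are the same for both values of $c$, and weights with $\sum|\psi_b|\le T_{2k}(x)$. By (4),
$$c^j-c'^j=\sum_{a,b}\phi_a\psi_b\;e^TW(A(h_a),B(h_a,t_b))\,e. \tag{5}$$

Let $m=\lfloor(n-2)/(18q^2)\rfloor\ge4q$, and define
$$\bar A=I_2\oplus\bigoplus_{a,b}\big(A(h_a)\otimes I_m\big)\oplus I,\qquad \bar B=\operatorname{diag}(d_1,d_2)\oplus\bigoplus_{a,b}\big(B(h_a,t_b)\otimes I_m\big)\oplus\ell I.$$
There are $(2q+1)(2k+1)\le9q^2$ pairs $(a,b)$, so the blocks fit. The last summand fills up the dimension. Take $(d_1,d_2)=(\ell',\ell)$ or $(c_1,c_2)$, and conjugate by a Haar matrix. Then $\operatorname{cond}A\le K$ and (a) holds.

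By Lemma 3 it is enough to compare the distributions of (3). We change one $d_i$ at a time, from $c'$ to $c$. If $g^T$ is the corresponding row of $G$, this adds $(c^j-c'^j)gg^T$ to $G^TWG$.

The rows of $G$ belonging to the pair $(a,b)$ form two $m\times q$ matrices $G_1,G_2$. Their contribution to $G^TWG$ is
$$\sum_{i,i'=1}^2W(A(h_a),B(h_a,t_b))_{ii'}\,G_i^TG_{i'}.$$
This is a linear function of the Wishart matrix $\Gamma_{ab}=[G_1\ G_2]^T[G_1\ G_2]$. Let $z=(g^T,g^T)^T$. By (5), the change of $d_i$ has the same effect on all the matrices (3) as the shifts
$$\Gamma_{ab}\longmapsto\Gamma_{ab}+\phi_a\psi_b\,zz^T.$$

Condition on $g$, and rotate $z$ to the first coordinate axis. The shift then changes only the first diagonal entry of $\Gamma_{ab}$. Given the other entries, this entry is a constant plus a $\chi^2_d$ variable, where
$$d=m-2q+1\ge\max\{3,\ n/(36q^2)\}.$$
The $\chi_d^2$ density is unimodal. By Stirling's formula it is at most $1/(2\sqrt{\pi(d-2)})\le1/(2\sqrt d)$. So the shift moves the distribution of $\Gamma_{ab}$ by at most $|\phi_a\psi_b|\,|z|^2/(2\sqrt d)$.

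The $\Gamma_{ab}$ are independent of each other and of the remaining rows of $G$, and $E|z|^2=2q$. Hence the total distance is at most
$$\frac q{\sqrt d}\sum_a|\phi_a|\sum_b|\psi_b|\le\frac{216\,q^4\,T_{2k}(x)}{\sqrt{nK}}.$$
The two changes together give (b). $\square$

## 4 Estimating the condition number $\lambda_1/\lambda_n$

We now compare Theorems 1 and 2. Fix $1<\alpha<M$ and $\theta>1$, and consider the following two problems for pairs with $\operatorname{cond}A\le K$.

1. Given that $\kappa\le M$, find $\tilde\kappa$ such that $\tilde\kappa\le\kappa\le\alpha\tilde\kappa$.
2. Find $\tilde\lambda$ such that $\tilde\lambda\le\lambda_1\le\theta\tilde\lambda$.

Let $k_i$ be the least $k$ such that some algorithm, using at most $k$ products with $A$ and at most $k$ with $B$, solves problem $i$ with probability at least $2/3$ on every admissible pair.

**Theorem 3** *Let $K\to\infty$, and let $n=n(K)$ satisfy $n/\ln^3K\to\infty$ and $\ln n/\ln K\to0$.*

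*(a) We have*
$$k_1\sim\frac{\ln K}{4\operatorname{arcosh}x_*},\qquad k_2\sim\frac{\ln K}{4\operatorname{arcosh}(2\theta-1)}.$$
*The Lanczos algorithm with the balanced start attains both values asymptotically.*

*(b) Let $g$ be a standard Gaussian vector. With the start $r=g$, and also with the start $r=Ag$, the number of Lanczos steps needed for problem $i$ is asymptotic to $2k_i$.*

**Proof:** The upper bounds in (a) follow from Theorem 1, since $\sqrt\nu\le\sqrt n\,K^{1/4}$ and $T_k(x)\ge\frac12e^{k\operatorname{arcosh}x}$. In particular $k_i=O(\ln K)$. So for large $K$, Theorem 2 applies with $k=k_i$ and $q=2k_i$.

For problem 1, take $c_1=1+\sigma(M)$, $c_2=1-\sigma(M)$ and $J=[1-s,1+s]$ with $0<s<\sigma(M/\alpha)$. A correct estimate is less than $M/\alpha$ under the first distribution and at least $M/\alpha$ under the second. For problem 2, take $J=[\ell,1]$, $c_2=\ell$ and $c_1>\theta$. A correct estimate is at most 1 under the first distribution and greater than 1 under the second.

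In both cases the two outputs are at distance at least $1/3$. Since $T_{2k}(x)\le e^{2k\operatorname{arcosh}x}$, we get
$$2k_i\operatorname{arcosh}x\ge\tfrac12\ln K-O(\ln\ln K).$$
The number $x$ can be made arbitrarily close to $x_*$ for problem 1, and to $2\theta-1$ for problem 2. This proves (a).

For the upper bound in (b) we use (1). Let $a_+$ and $a_-$ be the largest and smallest eigenvalues of $A$. We have $(ABy_i,By_i)=\lambda_i$ and $(A^{-1}y_i,y_i)=1/\lambda_i$. Therefore:

- for $r=g$, $\ s^2=|By_i|^2\ge\lambda_i/a_+$ and $S^2\le n\lambda_1/a_-$;
- for $r=Ag$, $\ s^2=\lambda_i^2|y_i|^2\ge\lambda_ia_-$ and $S^2\le n\lambda_1a_+$.

Thus Lemma 1 and Theorem 1 hold for these starts with $nK$ in place of $\nu$.

For the lower bound, take $J,c_1,c_2,x$ as above. Fix $0<\varepsilon<1$, and let $k\le(1-\varepsilon)\ln K/(2\operatorname{arcosh}x)$. Choose diagonal $A$ and $B$ such that the eigenvalues of $BA$ are $c_1$, $c_2$ and the $2k+1$ nodes $t_b$ of Lemma 2, with repetitions among the nodes.

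For either start, we can choose the diagonal entries of $A$ in $\{1,K\}$ so that $w_i$ is proportional to $\lambda_ig_i^2/K$ at $c_1$ and $c_2$, and to $\lambda_ig_i^2$ at the nodes. Here $g_i$ are the components of $g$. By Lemma 2, the masses at $c_1,c_2$ can be moved to the nodes without changing the moments of degree at most $2k$. The mass at each node changes by $O(K^{-\varepsilon})$ in probability.

With probability tending to one, all these masses exceeded $\ln^{-3}K$ before the change, and so they stay positive. The Rayleigh quotients on $\mathcal K_k$ depend only on the preserved moments. Hence $[\xi_k,\hat\xi_k]\subset J$, and the estimate is wrong. $\square$

For large $M$, the coefficient of $\ln K$ in $k_1$ is close to $\frac18\sqrt{M/(\alpha-1)}$. For the value $\alpha=10$ used in [11], this is $\sqrt M/24$.

## 5 Matrices with arbitrary cond $A$

Theorem 2 applies only up to about $n^{1/3}$ products. We now show that the cost becomes linear in $n$ when $\operatorname{cond}A$ is large enough.

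Let $0<\varepsilon<1$ and $J_0=(1-\varepsilon,1+\varepsilon)$. Let $J_1\subset(0,\infty)$ be a nonempty bounded open interval disjoint from $J_0$. For $i=0,1$, let $\mathcal U_i$ be the open set of positive definite pairs for which $BA$ has $n-1$ eigenvalues in $J_0$ and the remaining one in $J_i$.

**Theorem 4** *For every $n$, $\varepsilon$, $J_1$ and $p>1/2$ there is a number $K$ with the following property. Suppose that an algorithm makes at most $q$ products in all with $A$ and $B$. Suppose that, for $i=0,1$, it outputs $i$ with probability at least $p$ on every pair in $\mathcal U_i$ with $\operatorname{cond}A<K$. Then $q\ge n/3$.*

The problem is invariant under all changes of basis. We use the method of Hunt and Stein, whose sequential form is due to Kiefer [9], to make the algorithm invariant under triangular changes of basis. A recurrence argument of the kind used by Furstenberg [7] then shows that an invariant algorithm cannot choose random directions. It is confined to a Krylov-type space, as in the deterministic lower bounds of [12].

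**Proof:** Let $3q\le n-1$, and suppose that such an algorithm exists for every $K$. We may assume that it is defined on all symmetric pairs $X=(A,B)$, that it makes exactly $q\ge1$ queries, and that its queries to each matrix are linearly independent.

*Step 1. An invariant algorithm.* Let $V_t$ and $Y_t$ be the spans of the vectors multiplied by $A$ and by $B$ during the first $t$ steps. Put $\omega_t=(V_t,Y_t)$, and let $\omega_{q+1}\in\{0,1\}$ be the output. The histories $\omega=(\omega_0,\dots,\omega_{q+1})$ form a compact metric space. The information available at time $t$ is
$$z_t=(\omega_{\le t},\,A|_{V_t},\,B|_{Y_t}).$$
With $P_V$ denoting the orthogonal projection onto $V$, the unobserved part of $X$ is
$$\Pi_tX=(P_{V_t^\perp}AP_{V_t^\perp},\ P_{Y_t^\perp}BP_{Y_t^\perp}).$$

Let $X$ have the standard Gaussian distribution $\gamma$ for the Frobenius inner product. We represent an algorithm by the joint distribution $\mu$ of $(X,\omega)$. A probability measure $\mu$ arises in this way if and only if, for $0\le t\le q$ and all bounded continuous $f$,
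$$\int f(X,\omega_{\le t+1})\,d\mu=\iint f\big(X+\Pi_t(X'-X),\,\omega_{\le t+1}\big)\,\gamma(dX')\,d\mu. \tag{6}$$

Indeed, (6) says that $\Pi_tX$ is standard Gaussian on the range of $\Pi_t$, given $z_t$ and $\omega_{t+1}$. For an algorithm this follows by induction, since each answer reveals an orthogonal projection of $\Pi_tX$ that is determined by the seed and the past. Conversely, (6) implies that $X$ has distribution $\gamma$, and that $\omega_{t+1}$ is conditionally independent of $X$ given $z_t$. Then $\mu$ is generated by the algorithm that draws $\omega_{t+1}$ from its conditional distribution $\pi_t(z_t)$.

The conditions (6) are linear and weakly closed, and they fix the distribution of $X$. So they define a compact convex set. Success with probability at least $p$ almost everywhere on an open subset of $\mathcal U_i$ means that
$$\int f(X)\,(1_{\{\omega_{q+1}=i\}}-p)\,d\mu\ge0$$
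for all continuous $f\ge0$ with compact support in that subset. These conditions are also closed and convex. Intersecting over $K$, we see that the algorithms which succeed almost everywhere on $\mathcal U_0$ and $\mathcal U_1$ form a nonempty compact convex set $\mathcal M$.

The group of unit upper triangular matrices $S$ acts by
$$S(A,B)=(S^{-T}AS^{-1},\,SBS^T),\qquad S(V,Y)=(SV,\,S^{-T}Y),$$
and trivially on the output. This action preserves the spectrum of $BA$ and Lebesgue measure. Running an algorithm on $S^{-1}X$ gives another algorithm for $X$. Writing $\gamma$ also for the Gaussian density, its measure $S\mu$ satisfies
$$\int f\,d(S\mu)=\int f(SX,S\omega)\,\frac{\gamma(SX)}{\gamma(X)}\,d\mu$$
for continuous $f$ with compact support.

Thus the group acts on $\mathcal M$ by continuous affine maps. The group is solvable. The Markov–Kakutani theorem, applied successively along its derived series, gives a fixed point $\mu\in\mathcal M$.

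*Step 2. The queries of the invariant algorithm.* For every $S$ we have $\pi_t(z)=S\pi_t(S^{-1}z)$ for almost every $z$. By Fubini's theorem, for almost every $z$ this holds for Haar almost every $S$. Fix such a $z$, and let $R$ be a group element with $Rz=z$. Choose $S$ so that the identity holds for both $S$ and $RS$. Then
$$\pi_t(z)=RS\,\pi_t(S^{-1}R^{-1}z)=R\,\pi_t(z).$$

Let $A,B$ be positive definite and let $t<q$. Put $F=\operatorname{span}(e_1,\dots,e_q)$. Since $\dim(Y_t+AV_t)<q$, there is a nonzero $a\in F$ orthogonal to $Y_t+AV_t$. Moreover $a\notin V_t$, because otherwise $(Aa,a)=0$.

Take any $w$ orthogonal to $F+V_t+BY_t$, and let $R=I+aw^T$. This matrix is unit upper triangular. It fixes $V_t+BY_t$ pointwise, and $R^{-T}=I-wa^T$ fixes $Y_t+AV_t$ pointwise. Hence $Rz_t=z_t$, and $R$ preserves $\pi_t(z_t)$.

Suppose that the next query multiplies $v$ by $A$, with $(w,v)\ne0$. Then
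$$R^j(V_t+\mathbb Rv)=V_t+\mathbb R\big(v+j(w,v)a\big)\ \longrightarrow\ V_t+\mathbb Ra\ne V_t+\mathbb Rv\qquad(j\to\infty).$$
By the Poincaré recurrence theorem, such queries have probability zero. Letting $w$ run through a basis, we get $v\in F+V_t+BY_t$ almost surely.

Exchange the roles of $a$ and $w$, and use $F^*=\operatorname{span}(e_{n-q+1},\dots,e_n)$. The same argument shows that a query to $B$ lies in $F^*+Y_t+AV_t$ almost surely. By induction, $V_t\subset F+BY_t$ and
$$Y_{t+1}\subset F^*+AV_t\subset F^*+AF+ABY_t. \tag{7}$$

By Fubini's theorem we can fix a positive definite $A$ such that (7) and the success bounds hold for almost every positive definite $B$. Put $C=A^{1/2}BA^{1/2}$, and let $E$ be a space of dimension $2q$ containing $A^{-1/2}F^*+A^{1/2}F$. Multiplying $y$ by $B$ is equivalent to multiplying $A^{-1/2}y$ by $C$. So we have an algorithm for the single matrix $C$, whose queries satisfy
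$$v_{t+1}\in Z_t:=E+\operatorname{span}(Cv_1,\dots,Cv_t). \tag{8}$$
It succeeds with probability at least $p$ for almost every $C$ with a spectrum of either type.

We enforce (8) for all symmetric $C$ by replacing illegal queries with legal ones. After orthonormalizing and adding queries from $E$, we may assume that there are exactly $q$ orthonormal queries.

*Step 3. No such algorithm exists.* Let $g$ be a standard Gaussian vector, $H$ a standard Gaussian symmetric matrix, and $c$ uniform on $J_i$, all independent. For $\eta,\delta>0$, let $u$ be the unit vector in the direction of $(\eta P_E+P_{E^\perp})g$. Put
$$C=c\,uu^T+(I-uu^T)(I+\delta H)(I-uu^T).$$
This matrix has a density, because a symmetric matrix is locally parametrized by a simple eigenvalue, its eigenvector, and its restriction to the orthogonal complement of that vector.

Fix $\delta$ so small that $p\Pr(\|H\|_2<\varepsilon/\delta)>1/2$. For every $\eta$, the algorithm outputs $i$ with at least this probability. We reach a contradiction by showing that, as $\eta\to0$, the joint distribution of the seed and the answers converges in total variation to a limit that does not depend on $i$.

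Let $u_t=P_{Z_t}u$. We prove by induction that $u_t\to0$ in probability, and that $\dim Z_t=2q+t$ with probability tending to one. This is clear for $t=0$. Let $t<q$, and put
$$v=v_{t+1},\qquad V=\operatorname{span}(v_1,\dots,v_t),\qquad D=Z_t\cap V^\perp.$$
Write
$$Cv=P_VCv+P_DCv+\beta\zeta,$$
where $\beta\ge0$ and $\zeta$ is a unit vector orthogonal to $Z_t$. The first term is known from the earlier answers, by the symmetry of $C$.

The distribution of $(u,C)$ is invariant under the orthogonal maps that fix $E$ pointwise. Hence, given the seed and the first $t$ answers, it is invariant under those that fix $Z_t$ pointwise. So $\zeta$ is conditionally uniform and independent of $(P_DCv,\beta)$.

To find the distribution of this pair, condition also on $u$ and $c$. Let $L=(V+\mathbb Ru)^\perp$ and $\tilde v=P_Lv$. The matrix $C$ is now known on $L^\perp$, and the compression of $H$ to $L$ is still standard Gaussian. Thus $Cv$ is Gaussian, with mean and covariance
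$$m=\tilde v+C(v-\tilde v)+(I-P_L)C\tilde v,\qquad \tfrac12\delta^2\big(|\tilde v|^2P_L+\tilde v\tilde v^T\big).$$
Since $u_t\to0$ and $\|C\|_2$ is bounded in probability, we have $\tilde v-v\to0$ and $P_D(I-P_L)\to0$. So $P_DCv$ has mean $v+o(1)$ and covariance $\frac12\delta^2(P_D+vv^T)+o(1)$.

The space $N=(Z_t+\mathbb Ru)^\perp\subset L$ has dimension $d=n-2q-t-1\ge1$. It is orthogonal to both $m$ and $\tilde v$. Hence $P_NCv$ is independent of the other components of $Cv$, and $|P_NCv|^2$ is distributed as $\frac12\delta^2|\tilde v|^2\chi^2_d$. The remaining component of $\beta\zeta$ is along $u-u_t$. It tends to zero, because $Cu=cu$ gives
$$\beta(u,\zeta)=(u-u_t,Cv)=c\,(u_t,v)-(u_t,Cv)\to0. \tag{9}$$

It follows that the conditional distribution of $(P_DCv,\beta^2)$ approaches, in expected total variation, the product of the Gaussian distribution on $D$ with mean $v$ and covariance $\frac12\delta^2(P_D+vv^T)$, and the distribution of $\frac12\delta^2\chi_d^2$. This limit involves none of $u$, $c$ and $i$.

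In particular, $1/\beta$ is bounded in probability. So (9) gives $u_{t+1}=u_t+(u,\zeta)\zeta\to0$, which completes the induction. Summing the $q$ conditional distances proves the required convergence. $\square$

Theorem 4 is sharp up to a constant factor, since $2n$ products determine both matrices. Taking $\varepsilon$ small and $J_1$ far from 1, it shows that no fixed-factor estimate of $\kappa$ is possible with fewer than $n/3$ products. If a factor $L$ of $B$ can be applied, together with its transpose, then [11] solves the same problem with $O(\ln n)$ products, for fixed $\varepsilon$ and a fixed $J_1$ bounded away from $0$ and from $J_0$. Thus a factorization of the preconditioner reduces the cost from linear to logarithmic in $n$.

## 6 Final Remarks

**Remark 1**

Dixon's estimator [5] uses both a matrix and its inverse. Such access does not remove the logarithm here. Theorem 2 allows products with $A^{-1}$. So the lower bounds of Theorem 3 apply to the products with $B$ alone, for any algorithm that makes at most $(n/74)^{1/3}$ products in all with $A$, $A^{-1}$ and $B$.

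The roles of the two matrices can also be exchanged. Consider the pencil $Ax=\lambda B^{-1}x$ with $\operatorname{cond}B\le K$, where both products and solves with $B^{-1}$ are available, as in [8]. Under the same restrictions, order $\ln K$ products with $A$ are necessary to estimate $\lambda_1$ within a fixed factor.

**Remark 2**

Two points are left open. First, for general $n$ the upper bound of Theorem 1 involves $\ln(n^2K)$, while the lower bound of Theorem 2 involves $\ln(nK/q^8)$. Thus we have determined the coefficient of $\ln K$, but not that of $\ln n$. Second, the proof of Theorem 4 gives no explicit value of $K$. We do not know whether the order $\ln K$ of Theorem 3 persists until it reaches order $n$.

## References

[1] Braverman M., E. Hazan, M. Simchowitz, B. Woodworth, "The Gradient Complexity of Linear Regression", Proc. COLT, 2020.

[2] Chewi S., J. de Dios Pont, J. Li, C. Lu, S. Narayanan, "Query Lower Bounds for Log-Concave Sampling", J. ACM 71 (2024).

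[3] Dereziński M., E.N. Epperly, R.A. Meyer, "The Matrix-Vector Complexity of $Ax=b$", arXiv:2602.04842, 2026.

[4] DiPaolo C., W. Gu, "A Randomized Algorithm for Preconditioner Selection", arXiv:1908.00633, 2019.

[5] Dixon J.D., "Estimating Extremal Eigenvalues and Condition Numbers of Matrices", SIAM J. Numer. Anal. 20 (1983), 812–814.

[6] van Dorsselaer J.L.M., M.E. Hochstenbach, H.A. van der Vorst, "Computing Probabilistic Bounds for Extreme Eigenvalues of Symmetric Matrices with the Lanczos Method", SIAM J. Matrix Anal. Appl. 22 (2000), 837–852.

[7] Furstenberg H., "A Note on Borel's Density Theorem", Proc. Amer. Math. Soc. 55 (1976), 209–212.

[8] Ge R., C. Jin, S.M. Kakade, P. Netrapalli, A. Sidford, "Efficient Algorithms for Large-Scale Generalized Eigenvector Computation and Canonical Correlation Analysis", Proc. ICML, 2016; arXiv:1604.03930.

[9] Kiefer J., "Invariance, Minimax Sequential Estimation, and Continuous Time Processes", Ann. Math. Statist. 28 (1957), 573–601.

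[10] Kuczyński J., H. Woźniakowski, "Estimating the Largest Eigenvalue by the Power and Lanczos Algorithms with a Random Start", SIAM J. Matrix Anal. Appl. 13 (1992), 1094–1122.

[11] Kuczyński J., H. Woźniakowski, "Probabilistic Bounds on the Extremal Eigenvalues and Condition Number by the Lanczos Algorithm", Report CUCS-027-92, Columbia University, 1992; SIAM J. Matrix Anal. Appl. 15 (1994), 672–691.

[12] Nemirovsky A.S., D.B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, New York, 1983.

[13] Simchowitz M., A. El Alaoui, B. Recht, "Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law", Proc. STOC, 2018.

[14] Urschel J.C., "Uniform Error Estimates for the Lanczos Method", SIAM J. Matrix Anal. Appl. 42 (2021); arXiv:2003.09362.
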